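# Certified MCMC mixing for predictive inference under sufficiently informative Dirichlet process mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence diagnostics for Bayesian mixtures can be passed by chains that have missed most of the posterior mass. We give a criterion with a guarantee against this failure. At each Gibbs sweep, it compares the gradient of the mixture likelihood with the concentration parameter $\alpha$ of the Dirichlet process. For every bounded kernel, base measure and data set, the number of failed comparisons in one run yields a valid finite-sample bound on the Monte Carlo error of a posterior predictive value. The bound involves an initialization constant, which is explicit for a standard cold start. When the kernel has shared parameters, as in transformation models, it certifies the mixture conditionally on them. The threshold of the criterion is sharp. Meeting it requires $\alpha\gg\sqrt n$, which is nevertheless compatible with optimal rates. For positive Hölder densities on a torus of any dimension, with a Gaussian kernel and with bandwidth and $\alpha$ tuned to the smoothness, the Gibbs sampler certifies its own mixing within $n^{3/2}$ sweeps. The posterior then contracts in supremum norm at the minimax rate, up to logarithms.

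## 1 Introduction

Consider Bayesian prediction with likelihood and prior

$$
\prod_{i=1}^n\int_\Theta k_i(\theta;\eta)\,P(d\theta),\qquad P\sim \mathrm{DP}(\alpha Q). \tag{1}
$$

Here $k_i$ is the kernel evaluated at the $i$th observation, $Q$ is the base measure, and $\eta$ is an optional parameter shared by all components. Our motivating case is the transformation model $h(y)=\beta^{\mathrm T}z+\epsilon$ with a Dirichlet process mixture (DPM) for the error and $\eta=(h,\beta)$. A value of the posterior predictive distribution (PPD) is computed by averaging along a Markov chain Monte Carlo (MCMC) run. There are two established ways of deciding whether to trust that average.

i) One can inspect the output, for example by comparing chains (Gelman and Rubin, 1992) or coupling them (Biswas et al., 2019). Finitely many chains can all miss the same mode (Smola, 2026). For general chains, deciding convergence is computationally hard (Bhatnagar et al., 2011), and rigorous single-run bounds need a run that visits every state (Hsu et al., 2019).

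ii) One can bound the mixing time in advance. Petrone et al. (1999) proved uniform ergodicity for DPM samplers, with a general bound that deteriorates rapidly in $n$. Mou et al. (2019) obtained polynomial mixing for a symmetric two-component Gaussian mixture. Ascolani et al. (2026) derived comparisons between mixture samplers, and scaling limits under the prior.

Zhong et al. (2024) proposed a third way for unidentified transformation models. They compare a within-chain statistic with an information level of the prior, and strengthen the prior until it is *sufficiently informative*. Their statistic is the variance of one value of the transformation. The procedure performs well in their experiments, but it carries no bound on the Monte Carlo error, and they leave the mixing of the DPM components open.

We show that for the DPM a criterion of this type can be proved valid. The statistic to monitor is the gradient function of Lindsay (1983),

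$$
D_P(\theta)=\sum_{i=1}^n\Big\{\frac{k_i(\theta)}{\int k_i\,dP}-1\Big\},
$$

and the information level is $\alpha$. Although the posterior is far from log-concave, it behaves like a positively curved measure wherever $\sup_\theta D_P(\theta)$ is safely below $\alpha$. Concavity of the log-likelihood in $P$ then prevents a chain from staying in that region while substantial mass lies elsewhere.

Our contributions are as follows.

- **A valid error bar from one run** (Theorem 2). It holds for all data and bounded kernels, without identifiability, smoothness or correct specification. With a shared parameter, it is conditional on that parameter.
- **A prior adjustment scheme with a guarantee** (Corollary 2). Without shared parameters, doubling $\alpha$ until the error bar is small always terminates. It returns the PPD value under the selected prior, to a prescribed accuracy and confidence.
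- **A sharp threshold** (Proposition 2). If the gradient may exceed $\alpha$ by any fixed proportion, a chain can pass for a superpolynomial time while missing almost all the mass.
- **Certified mixing at the minimax rate** (Theorem 3). For positive Hölder densities on a torus and a suitably tuned Gaussian DPM, the criterion holds after a bounded number of sweeps from a cold start. The posterior attains the minimax rate in supremum norm, up to logarithms.

Near-minimax Hellinger rates for DPMs are known (Ghosal and van der Vaart, 2007; Shen et al., 2013), but those results do not address computation. We know of no published polynomial mixing guarantee for a Gaussian DPM posterior that attains such rates over Hölder classes.

**Organization.** Section 2 sets up the sampler. Section 3 gives the criterion and the tuning scheme. Section 4 studies the threshold and the statistical cost of meeting it. Section 5 discusses limitations. Proofs are in the Supplement.

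## 2 Gamma process modeling and the Gibbs sampler

### 2.1 Unnormalized working model

All spaces are standard Borel, the prior $\pi$ of $\eta$ is independent of $P$, and $\mu(k)$ denotes $\int k\,d\mu$. We assume the following.

(A1) Each $k_i\ge0$ is jointly measurable. For every $\eta$, it is bounded in $\theta$ and $Q(k_i)>0$. The posterior is proper.

Let $\mathcal G_a$ be the law of the gamma process with shape measure $a$ and unit rate. We work with

$$
\Pi(d\eta,d\boldsymbol\theta,dG)\propto \pi(d\eta)\prod_{i=1}^n\{k_i(\theta_i;\eta)\,G(d\theta_i)\}\ \mathcal G_{\alpha Q}(dG). \tag{2}
$$

Three standard facts will be used (Ferguson, 1973; Lo and Weng, 1989).

- With $P=G/G(\Theta)$, the pair $(\eta,P)$ has the posterior of model (1). The mass $G(\Theta)$ is an independent $\mathrm{Gamma}(n+\alpha,1)$ variable.
- Given $(\eta,\boldsymbol\theta)$, $G$ is a gamma process with shape $\alpha Q+\sum_i\delta_{\theta_i}$.
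- Integrating out $G$ replaces $\prod_iG(d\theta_i)$ by $\prod_i(\alpha Q+\sum_{j<i}\delta_{\theta_j})(d\theta_i)$.

**Example 1 (Transformation model).** Zhong et al. (2024) write $H(y)=\xi\exp(\beta^{\mathrm T}z)$ and model $\xi$ by a mixture of Weibull densities $f_w(\cdot\mid\theta)$. With $\eta=(H,\beta)$,

$$
k_i(\theta;\eta)=H'(y_i)e^{-\beta^{\mathrm T}z_i}f_w\{H(y_i)e^{-\beta^{\mathrm T}z_i}\mid\theta\}.
$$

A censored observation contributes the survival function instead. Since $xf_w(x\mid\theta)$ is at most the Weibull shape parameter, the kernels are bounded when the shape is restricted to a bounded range. We use the untruncated Dirichlet process.

### 2.2 The sampler and its initialization

The state is $(\eta,\boldsymbol\theta)$. Sweep $t=1,2,\dots$ has three steps.

1. Draw $G_t$ from the gamma process with shape $\alpha Q+\sum_i\delta_{\theta_i}$. Record $G_t$, its normalization $P_t$, and the current value $\eta_t$.
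2. Draw the $\theta_i$ independently from $k_i(\theta;\eta_t)G_t(d\theta)/G_t(k_i)$.
3. Optionally, apply a Markov kernel that preserves the posterior of $(\eta,\boldsymbol\theta)$.

Steps 1 and 2 form the usual conditional Gibbs sampler. They can be carried out exactly by generating atoms on demand (Papaspiliopoulos and Roberts, 2008). Step 3 accommodates updates of $\eta$, split–merge moves and Hamiltonian moves.

(A2) The initial law of $(\eta,\boldsymbol\theta)$ has density at most $e^{I_0}$ with respect to its posterior.

The *cold start* draws the $\theta_i$ independently from $k_i(\theta)Q(d\theta)/Q(k_i)$.

**Proposition 1.** *Assume (A1), with no shared parameter. The cold start satisfies (A2) with*

$$
I_0=\sum_{i=1}^n\log\frac{(n+\alpha)\sup_\theta k_i(\theta)}{\alpha\,Q(k_i)}. \tag{3}
$$

If $\eta$ is first drawn from a proper prior conditioned on a set $E$, the same formula applies with three changes. Take the supremum over $(\theta,\eta)$, replace $Q(k_i)$ by its infimum over $E$, and add $-\log\pi(E)$.

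## 3 Adaptive scheme for certified prediction

Define

$$
q_i(\theta)=\frac{k_i(\theta;\eta)}{G(k_i)},\qquad
M(\eta,G)=\sup_{\theta\in\Theta}\Big[\sum_{i=1}^nq_i(\theta)+\Big\{\sum_{i=1}^nq_i(\theta)^2\Big\}^{1/2}\Big].
$$

The first sum equals $\{n+D_P(\theta)\}/G(\Theta)$, and $G(\Theta)$ is close to $n+\alpha$. The second term acts as one standard error. Thus $M<1$ says that the gradient function lies below $\alpha$ with a margin. The statistic $M$ does not depend on component labels.

### 3.1 Posterior variance under a bounded gradient

The posterior variance of a function of $\boldsymbol\theta$ splits into its variance given $G$ and the variance of its conditional mean. The Gibbs sampler is slow when the second part dominates. The next theorem bounds that part.

**Theorem 1 (Variance inequality).** *Assume (A1). Fix $\eta$ and $\rho\in(0,1)$, and let $\mathbb E,\mathbb V$ refer to $\Pi(\cdot\mid\eta)$. For square-integrable $u(\boldsymbol\theta)$, put*

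$$
\bar u=\mathbb E(u\mid G),\qquad U=\mathbb E\,\mathbb V(u\mid G),\qquad W=\mathbb E\{\bar u^2\,1(M>1-\rho)\}.
$$

*If $w(G)\in[0,1]$ is measurable and equals one whenever $M\le1-\rho$, then*

$$
\mathbb V(w\bar u)\le\rho^{-1}\big(\sqrt U+3\sqrt W\big)^2 .
$$

The theorem makes no assumption on the posterior probability of $\{M\le1-\rho\}$. This is essential for a diagnostic, because that probability is unknown until the chain has mixed.

The proof uses the curvature method of Bakry and Émery (1985). Poincaré inequalities for Dirichlet and gamma processes, and for weighted gamma processes, appear in Stannat (2000) and Wang (2020). Our Lemma 1 extends an inequality of Kolesnikov and Milman (2016) for log-concave measures on an orthant to arbitrarily small gamma shapes. We also use a surrogate posterior, as Nickl and Wang (2024) do. Our surrogate likelihood dominates the true one, which removes the need for a posterior concentration assumption.

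### 3.2 A sufficient informativeness criterion

**Criterion 1.** Fix $\rho\in(0,1)$ before the run. Sweep $t$ *passes* if $M(\eta_t,G_t)\le1-\rho$. Let $N_T$ be the number of failures in $T$ sweeps, and put

$$
\hat\varepsilon=6\left\{\frac{I_0+2N_T+\log(4/\delta)}{\rho T}\right\}^{1/2}. \tag{4}
$$

The prior is *sufficiently informative* for accuracy $\varepsilon$ and confidence $1-\delta$ if $\hat\varepsilon\le\varepsilon$.

**Theorem 2 (Validity of the criterion).** *Assume (A1) and (A2). For every $T\ge1$, $\delta\in(0,1)$ and measurable $\varphi(\eta,G)\in[0,1]$, with probability at least $1-\delta$,*

$$
\Big|\frac1T\sum_{t=1}^T\big\{\varphi(\eta_t,G_t)-\Pi(\varphi\mid\eta_t)\big\}\Big|\le\hat\varepsilon .
$$

*In particular, with no shared parameter, the MCMC average is within $\hat\varepsilon$ of the posterior mean $\Pi(\varphi)$.*

The data are fixed here, and the probability refers only to the simulation. Each failed sweep adds a constant to the numerator of (4), so occasional failures are harmless.

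**Corollary 1.** *In Theorem 2, suppose there is no shared parameter. The law of a draw chosen uniformly from $G_1,\dots,G_T$ is within $\delta+\mathbb E\min(1,\hat\varepsilon)$ of the posterior in total variation.*

**Remark 1 (Computation).** Overcounting failures preserves validity. One may therefore bound $G_t(k_i)$ from below using finitely many atoms, and bound the supremum from above using a grid and a modulus of continuity. The latter task also arises when checking a nonparametric maximum likelihood estimate.

**Remark 2 (Transformation models).** In Example 1, take $\varphi$ to be the conditional distribution function at a future pair $(y^*,z^*)$. Theorem 2 then replaces the PPD value chain by the average of the *exact* PPD values given $(H_t,\beta_t)$. Any remaining error is due to the marginal chain of $(H,\beta)$, which the theorem does not certify.

### 3.3 Tuning the concentration parameter

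**Algorithm 1.** Given $\varphi$ and $\varepsilon,\delta\in(0,1)$, repeat the following for $j=1,2,\dots$.

1. Set $\alpha=2^j\sqrt n$, $\ \rho=\alpha/\{(n+\alpha)\log n\}$ and $\delta_j=2^{-j}\delta$.
2. Run $T=\lceil72\{I_0+\log(4/\delta_j)\}/(\rho\varepsilon^2)\rceil$ sweeps from the cold start.
3. If (4), computed with $\delta_j$, is at most $\varepsilon$, return $\alpha$ and the average of $\varphi$.

**Corollary 2.** *Assume (A1), $n\ge3$ and no shared parameter. Algorithm 1 stops almost surely. With probability at least $1-\delta$, its average is within $\varepsilon$ of the posterior mean of $\varphi$ under the returned $\alpha$.*

## 4 Sharpness and statistical cost

This section asks whether a weaker comparison would suffice, and whether a prior that passes can still estimate well.

### 4.1 The threshold is sharp

**Proposition 2.** *Fix $b\in(0,1)$ and $\gamma\in(1/2,1)$, and let $\alpha=n^\gamma$. There are $c>0$, a sequence of models (1) with $\Theta=\{0,1\}$ and no shared parameter, and an event $E$ with $\Pi(P\in E)\to1$, for which the following holds. With probability tending to one, steps 1–2 from the cold start satisfy*

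$$
M(G_t)\le1+2b\alpha/n\quad\text{and}\quad P_t\notin E\qquad\text{for all }t\le\exp(n^c).
$$

The factor $\rho$ in (4) also has a direct meaning. If $k_i\equiv1$, then $P_t(E')$ has lag-one autocorrelation $n/(n+\alpha)$ at stationarity for any set with $0<Q(E')<1$. When $\alpha\gg\sqrt n$, the margin $1-M$ is asymptotic to $\alpha/(n+\alpha)$, which is one minus that autocorrelation.

### 4.2 Certified mixing at the minimax rate

Since $\int\sum_iq_i\,dG=n$, we always have $M\ge n/G(\Theta)$. A fixed proportion of sweeps therefore fails if $\alpha=O(\sqrt n)$. We now show that a larger $\alpha$ can pass at only a logarithmic cost in rate. Fix $s,B>0$ and $d\ge1$, and let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$.

(B1) The observations $X_i$ are independent with density $f^*$ on $\mathbb T^d$, where $1/B\le f^*\le B$. The Hölder–Zygmund norm of $f^*$ of order $s$ is at most $B$.

(B2) $Q$ is uniform on $\mathbb T^d$, and $k_i(\theta)$ is the wrapped $N(\theta,\sigma^2I)$ density at $X_i$, with $\sigma=n^{-1/(2s+d)}(\log n)^{-d-5}$.

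(B3) $\alpha_n\le\alpha\le n(\log n)^{-2d-6}$, where $\alpha_n=n^{(s+d)/(2s+d)}(\log n)^{(d+4)^2}$.

Write $f_P$ for the mixture density with mixing measure $P$.

**Theorem 3 (Certified mixing and contraction).** *Assume (B1)–(B3). Run steps 1–2 from the cold start, with $\rho=\alpha/\{(n+\alpha)\log n\}$ and $\delta=1/n$. For each $A\ge2$ there are $C,n_0$, depending only on $(A,B,s,d)$, such that for $n\ge n_0$ the following hold outside a set of samples of probability at most $n^{-A}$.*

*(i) With probability at least $1-n^{-A}$ over the simulation,*

$$
M(G_t)\le1-\frac{\alpha}{2Bn},\qquad \|f_{P_t}-f^*\|_\infty\le\frac{C\alpha}n\qquad(\lceil s\rceil\le t\le n^A).
$$

*On this event, $N_T\le s$ and $\hat\varepsilon\le Cn\log n/\sqrt{\alpha T}$ for all $T\le n^A$.*

*(ii) For $T\le n^A$, the law of a uniformly chosen draw is within $Cn\log n/\sqrt{\alpha T}+2/n$ of the posterior in total variation. This bound tends to zero for $T=\lfloor n^{3/2}\rfloor$.*

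*(iii) $\Pi(\|f_P-f^*\|_\infty>C\alpha/n)\le2n^{-1/4}$.*

At $\alpha=\alpha_n$, the radius in (iii) is $n^{-s/(2s+d)}$ times a power of $\log n$. The prior does not depend on the data, and the sampler needs no pilot estimate.

## 5 Discussion

For DPMs with bounded kernels, the principle that a sufficiently informative prior secures mixing has a precise form. The relevant comparison is between the likelihood gradient and $\alpha$, and its outcome along one run gives a valid error bar.

Three limitations remain. First, the marginal chain of a shared parameter is not certified, so the problem of Zhong et al. (2024) is solved here for the mixture block only. The proof needs concavity of the log-likelihood, which generally fails jointly in $(H,\beta,P)$.

Second, the criterion is uninformative for fixed $\alpha$. The priors that pass can introduce a bias of order $\alpha/n$, and we make no claim about frequentist coverage or cluster recovery.

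Third, Theorem 3 uses a bandwidth tuned to $s$, and its logarithmic factors are not optimized. It does not cover smaller values of $\alpha$ at which Algorithm 1 might already stop. We report no numerical experiments.

---

## SUPPLEMENTARY MATERIAL

## A Technical proofs

### A.1 Proof of Proposition 1

By Section 2.1, the posterior of $\boldsymbol\theta$ dominates the measure $Z^{-1}\prod_ik_i(\theta_i)\,\alpha Q(d\theta_i)$. Its normalizing constant satisfies $Z\le(n+\alpha)^n\prod_i\sup k_i$. Dividing the initial law by this lower bound gives (3). The argument with a shared parameter is identical. ∎

### A.2 Proof of Theorem 1

On $(0,\infty)^m$ write $\Gamma(v,F)=\sum_jx_j\,\partial_jv\,\partial_jF$ and $\Gamma(v)=\Gamma(v,v)$.

**Lemma 1.** *Let $a_1,\dots,a_m>0$. Let $V:\mathbb R^m\to\mathbb R$ be convex, with $\rho\le\partial_jV\le1$ almost everywhere for every $j$. Let $\mu$ be the probability measure on $(0,\infty)^m$ proportional to $e^{-V(x)}\prod_jx_j^{a_j-1}dx$. If $v$ is locally Lipschitz and both $v$ and $\Gamma(v)$ are bounded, then*

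$$
\mathbb V_\mu(v)\le\rho^{-1}\int\Gamma(v)\,d\mu .
$$

*Proof.* Mollification preserves the hypotheses and approximates $V$ uniformly, so assume $V$ is smooth. In this proof subscripts on functions denote derivatives. Let $\mathcal S$ consist of the restrictions of functions in $C_c^\infty(\mathbb R^m)$, and put

$$
LF=\sum_j\{x_jF_{jj}+(a_j-x_jV_j)F_j\}.
$$

For $F\in\mathcal S$ and $v$ as in the statement, $\int vLF\,d\mu=-\int\Gamma(v,F)\,d\mu$. The boundary terms vanish because $x_j^{a_j}\to0$. Differentiation gives

$$
(LF)_k=L(F_k)+F_{kk}-V_kF_k-\sum_jx_jV_{jk}F_j,
$$

and integration by parts gives

$$
-\int x_kF_k\,L(F_k)\,d\mu=\int\Big(\sum_jx_jx_kF_{jk}^2+x_kF_kF_{kk}\Big)d\mu .
$$

Insert both into $\int(LF)^2d\mu=-\int\Gamma(F,LF)\,d\mu$. The terms $x_kF_kF_{kk}$ cancel, leaving

$$
\int(LF)^2d\mu=\int\Big(\sum_{j,k}x_jx_kF_{jk}^2+\sum_{j,k}V_{jk}\,x_jF_j\,x_kF_k+\sum_kx_kV_kF_k^2\Big)d\mu\ \ge\ \rho\int\Gamma(F)\,d\mu .
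$$

Hence $|\int vLF\,d\mu|\le\{\rho^{-1}\int\Gamma(v)d\mu\}^{1/2}\|LF\|_{L^2(\mu)}$. It remains to show that $L\mathcal S$ is dense in the mean-zero subspace of $L^2(\mu)$.

Let $y\in L^2(\mu)$ be orthogonal to $L\mathcal S$. Let $\mu_0,L_0$ correspond to the potential $\sum_jx_j$, and let $h=d\mu/d\mu_0$, which is smooth and positive on $\mathbb R^m$. For $\zeta\in\mathcal S$ and a polynomial $F$,

$$
L(\zeta F)=\zeta L_0F+\zeta\sum_jx_j(1-V_j)F_j+2\Gamma(\zeta,F)+FL\zeta .
$$

Orthogonality therefore implies

$$
\Big|\int\zeta hy\,L_0F\,d\mu_0\Big|\le C_{\zeta,y}\|F\|_*,\qquad \|F\|_*^2=\int\{F^2+\Gamma(F)\}\,d\mu_0 .
$$

Products of Laguerre polynomials form an orthogonal eigenbasis of $L_0$. If $F$ is a partial sum of the expansion of $\zeta hy$, the left side equals $\int\Gamma(F)d\mu_0$. The partial sums are thus bounded in $\|\cdot\|_*$. Their increments are orthogonal, so they converge in this norm.

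Multiplication by an element of $\mathcal S$ is continuous in $\|\cdot\|_*$. It follows that $y$ has weak derivatives, and that every $\zeta y$ is a $\|\cdot\|_*$-limit of elements of $\mathcal S$ with a common compact support. So $\int\Gamma(y,F)d\mu=0$ for $F\in\mathcal S$, and by approximation for $F=\zeta^2y$. Cauchy–Schwarz gives

$$
\int\zeta^2\Gamma(y)\,d\mu\le4\int y^2\Gamma(\zeta)\,d\mu .
$$

Take $\zeta(x)=\zeta_0(x/R)$, with $\zeta_0\in\mathcal S$ equal to one near the origin. Then $\Gamma(\zeta)\le C/R$, and letting $R\to\infty$ shows that $y$ is constant. ∎

*Proof of Theorem 1.* For $q\in[0,\infty)^n$, let $c(q)$ be $(1-\rho-\|q\|_1)/\|q\|_2$ clipped to $[0,1]$, with $c(0)=1$. This function is Lipschitz, since it is constant near zero and outside a compact set. Put $\chi(G)=\inf_\theta c\{q(\theta)\}$.

Then $\chi=1$ exactly when $M\le1-\rho$, and $\chi>0$ implies $\sup_\theta\|q(\theta)\|_1\le1-\rho$. Because $|w-\chi|\le1(M>1-\rho)$, it suffices to prove

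$$
\mathbb V(\chi\bar u)^{1/2}\le\rho^{-1/2}\big(\sqrt U+2\sqrt W\big). \tag{5}
$$

**Step 1: a dominating surrogate.** Suppose first that the $k_i$ are constant on the cells of a finite partition, and that $u$ depends only on the cells containing the $\theta_i$. Let $x_1,\dots,x_m$ be the $G$-masses of the cells of positive $Q$-mass. Let $a_j$ be their $\alpha Q$-masses and $k_{ij}$ the kernel values. Put

$$
f_i=\sum_jk_{ij}x_j,\qquad \Lambda(x)=\sum_i\log f_i,\qquad \lambda_j=\partial_j\Lambda=\sum_ik_{ij}/f_i .
$$

The posterior density of $x$ is proportional to $e^{\Lambda(x)-\sum_jx_j}\prod_jx_j^{a_j-1}$. The set $\mathcal C=\{x:\max_j\lambda_j\le1-\rho\}$ is nonempty by scaling. Define

$$
\tilde\Lambda(x)=\inf_{x'\in\mathcal C}\{\Lambda(x')+\nabla\Lambda(x')\cdot(x-x')\}.
$$

By concavity, $\tilde\Lambda\ge\Lambda$ on the orthant, with equality on $\mathcal C$. Moreover, $\tilde\Lambda$ is finite and concave on $\mathbb R^m$, with partial derivatives in $[0,1-\rho]$. Lemma 1 therefore applies to $V=\sum_jx_j-\tilde\Lambda$.

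On $\mathcal C$, the resulting measure $\mu$ equals $\kappa$ times the posterior, for a constant $\kappa$. Domination gives $0<\kappa\le1$. If $v$ is as in Lemma 1 and vanishes off $\mathcal C$, then

$$
\mathbb V(v)\le\mathbb E v^2-\kappa(\mathbb Ev)^2=\kappa^{-1}\mathbb V_\mu(v)\le\rho^{-1}\mathbb E\,\Gamma(v). \tag{6}
$$

**Step 2: gradients on $\mathcal C$.** Let $n_j$ count the $\theta_i$ in cell $j$, and let $b_j=\partial_j\bar u$. Differentiating the conditional law of $\boldsymbol\theta$ gives $x_jb_j=\mathrm{Cov}(u,n_j\mid x)$. Thus $\Gamma(\bar u)=\mathrm{Cov}(u,\sum_jb_jn_j\mid x)$. Conditional independence gives

$$
\mathbb V\Big(\sum_jb_jn_j\,\Big|\,x\Big)\le\sum_jb_j^2x_j\lambda_j\le\Gamma(\bar u).
$$

By Cauchy–Schwarz, $\Gamma(\bar u)\le\mathbb V(u\mid x)$ on $\mathcal C$.

Next, for $t\in\mathbb R^n$ and $x\in\mathcal C$,

$$
\sum_jx_j\Big(\sum_it_i\frac{k_{ij}}{f_i}\Big)^2\le\sum_jx_j\lambda_j\sum_it_i^2\frac{k_{ij}}{f_i}\le\|t\|_2^2 .
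$$

Where $0<c(q)<1$, its derivative with respect to $\log f_i$ is $t_i=q_i/\|q\|_2+c(q)q_i^2/\|q\|_2^2$, so $\|t\|_2\le2$. Since $\chi$ is a minimum of finitely many such functions, $\Gamma(\chi)\le4\cdot1(0<\chi<1)$ almost everywhere. Hence

$$
\Gamma(\chi\bar u)^{1/2}\le\mathbb V(u\mid x)^{1/2}+2|\bar u|\,1(M>1-\rho).
$$

Applying (6) to $v=\chi\bar u$ proves (5) in the finite case.

**Step 3: general kernels.** Keep $u$ as in Step 1, and approximate the $k_i$ uniformly by nonnegative simple functions. For $\mathcal G_{\alpha Q}$-almost every $G$, all $G(k_i)$ are positive. The likelihood, $\bar u$, $\mathbb V(u\mid G)$, $\chi$ and $M$ then converge.

The likelihoods are dominated by $C\,G(\Theta)^n$. The event $M=1-\rho$ is null, because $M(G)=M(P)/G(\Theta)$ and $G(\Theta)$ is continuous and independent of $P$. Dominated convergence gives (5). Finally, the functions $u$ of Step 1 are dense in $L^2$, and both sides of (5) are continuous in $u$. ∎

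### A.3 Proofs of Theorem 2 and its corollaries

*Proof of Theorem 2.* Expectations refer to (2). Put $\bar\varphi=\varphi-\Pi(\varphi\mid\eta)$ and $w^2=\exp\{-1(M>1-\rho)\}$. For $|a|\le1$, define an operator on square-integrable functions of $(\eta,\boldsymbol\theta)$ by

$$
\mathcal K_au=\mathbb E\big(w^2e^{a\bar\varphi}\bar u\mid\eta,\boldsymbol\theta\big),\qquad \bar u=\mathbb E(u\mid\eta,G).
$$

It is self-adjoint and nonnegative, since $\langle u,\mathcal K_au\rangle=\mathbb E(e^{a\bar\varphi}\Psi^2)$ with $\Psi=w\bar u$.

Let $\mathbb Eu^2=1$ and $D=1-\mathbb E\Psi^2$. With $U,W$ defined for each $\eta$ as in Theorem 1, we have $D=\mathbb E\{U+(1-e^{-1})W\}$. Since $1+9/(1-e^{-1})<16$, Theorem 1 and Cauchy–Schwarz give

$$
\mathbb E\,\mathbb V(\Psi\mid\eta)\le16D/\rho .
$$

Let primes denote a conditionally independent copy given $\eta$. Then

$$
|\mathbb E\bar\varphi\Psi^2|=\tfrac12\big|\mathbb E(\varphi-\varphi')(\Psi^2-\Psi'^2)\big|
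\le\tfrac12\|\Psi-\Psi'\|_2\|\Psi+\Psi'\|_2\le(32D/\rho)^{1/2}.
$$

Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\langle u,\mathcal K_au\rangle\le1-D+|a|(32D/\rho)^{1/2}+a^2\le1+9a^2/\rho .
$$

We finish with the operator form of Chernoff's method (cf. Lezaud, 1998). The kernel $\mathcal R$ of step 3 is an $L^2$ contraction. By (A2), the chain satisfies

$$
\mathbb E\exp\Big\{a\sum_{t=1}^T\bar\varphi(\eta_t,G_t)-N_T\Big\}\le e^{I_0}\langle1,(\mathcal K_a\mathcal R)^T1\rangle\le\exp(I_0+9a^2T/\rho).
$$

For $\varepsilon\le1$, take $a=\pm\rho\varepsilon/18$ to obtain

$$
\Pr\Big(N_T=N,\ \Big|\frac1T\sum_t\bar\varphi(\eta_t,G_t)\Big|>\varepsilon\Big)\le2\exp(I_0+N-\rho T\varepsilon^2/36).
$$

For $\varepsilon>1$ the event is empty. If $\varepsilon$ is the value of (4) at $N_T=N$, the bound equals $\delta e^{-N}/2$. Its sum over $N\ge0$ is less than $\delta$. ∎

*Proof of Corollary 1.* Apply Theorem 2 to the indicator of an event and take expectations. ∎

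*Proof of Corollary 2.* Accuracy follows from a union bound over rounds. For termination, note that $G_t$ is the sum of a $\mathcal G_{\alpha Q}$ process and a nonnegative measure. By Chebyshev's inequality, $G_t(k_i)\ge\alpha Q(k_i)/2$ for all $i$, except with probability $O(1/\alpha)$ uniformly in the state. On that event $M=O(1/\alpha)$, while $1-\rho\ge1-1/\log3>0$.

For fixed data, round $j$ has $T=O(j)$. It therefore contains a failure with probability $O(j2^{-j})$. A round without failures stops the algorithm. ∎

### A.4 Proof of Proposition 2

Put $\tau=\alpha/n$, $k_i(0)=1$, $k_i(1)=1+(1+b)\tau$ and $Q\{1\}=p=e^{-b^2\alpha/8}$. Up to a constant factor, this is a Bernoulli mixture with all observations equal to one.

For large $n$, the prior density of $x=P\{1\}$ is at least $\alpha p(1-x)^\alpha$. The likelihood is $\{1+(1+b)\tau x\}^n$. On $[b/4,b/2]$,

$$
(1+b)x+\log(1-x)\ge bx-x^2\ge3b^2/16 .
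$$

So the marginal likelihood is at least $\exp\{b^2\alpha/16-o(\alpha)\}$. For $x\le b^2/64$, the likelihood is at most $\exp(b^2\alpha/32)$. Thus $E=\{P\{1\}>b^2/64\}$ has posterior probability tending to one.

The cold start sets every $\theta_i$ to zero with probability at least $1-3np$. From that state, Markov's inequality and a gamma tail bound give

$$
G\{1\}\le\sqrt p,\qquad G\{0\}\ge n+\alpha-b\alpha/2,
$$

except with probability $\alpha\sqrt p+\exp(-c'\alpha^2/n)$. In that case $P\notin E$ and

$$
M\le\frac{(n+\sqrt n)\{1+(1+b)\tau\}}{n(1+\tau-b\tau/2)}\le1+2b\tau .
$$

Step 2 then leaves the state with probability at most $3\sqrt p$. A union bound proves the claim for any $0<c<2\gamma-1$. ∎

### A.5 Proof of Theorem 3

Constants $C$ depend only on $(A,B,s,d)$, and $n$ is large. Put

$$
\ell=\log n,\quad J=n^{1/(2s+d)},\quad \Omega=\ell^2/\sigma,\quad \nu=\ell^{-d-3},\quad \tau=\alpha/n,\quad \epsilon_n=(\ell\Omega^d/n)^{1/2}.
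$$

Conditions (B2) and (B3) give

$$
\sigma J\ell^2=\nu,\qquad \Omega^d\le n,\qquad J^{-s}\le\epsilon_n\le\nu^2\tau,\qquad n^{-1/2}\le\tau\le\nu^2 . \tag{7}
$$

Let $K=e^{\sigma^2\Delta/2}$ be convolution with the kernel. We identify functions with the measures they define and write $\langle\phi,e\rangle=\int\phi\,de$. Let $\mathcal T_R$ be the trigonometric polynomials of degree at most $R$ in each variable.

Fix a smooth even function that equals one on $[-1,1]^d$ and vanishes off $[-2,2]^d$. Let $S_R$ be the Fourier multiplier given by its dilation by $R$. The kernel of $S_R$ is bounded by $CR^d$, and $\int(1+R|x|)|S_R\delta_0|\,dx\le C$. For a signed measure $e$, define

$$
\|e\|_{(R)}=\sup\{|\langle\phi,e\rangle|:\phi\in\mathcal T_R,\ \|\phi\|_1\le1\},\qquad [R]=(R/\Omega)^{d+1}.
$$

Call $e$ *bounded* if its total variation is at most $C$. Call a function *almost polynomial* if it is uniformly within $Cn^{-10}$ of $\mathcal T_\Omega$. We use five elementary facts.

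- **(F1)** For $\phi\in\mathcal T_R$, each partial derivative multiplies the $L^1$ or $L^\infty$ norm by at most $2\pi R$ (Bernstein's inequality). Also $\|\phi\|_\infty\le CR^d\|\phi\|_1$. If $\sigma R\le1$, then $\|K^{-1}\phi-\phi\|\le C\sigma^2R^2\|\phi\|$ in either norm.
- **(F2)** The Fourier coefficients of $K$ outside the cube of radius $\sqrt{2\ell}/\sigma$ sum to at most $n^{-10}$. So for bounded $e$, the function $Ke$ is almost polynomial and $\|Ke\|_\infty\le C\|e\|_{(\Omega)}+Cn^{-10}$.
- **(F3)** If $\phi\in\mathcal T_R$ takes values in $[1/C,C]$, a truncated geometric series approximates $1/\phi$ within $n^{-10}$ in $\mathcal T_{C'R\ell}$. So $1/Ke$ is almost polynomial when $e$ is bounded and $Ke\in[1/C,C]$.
- **(F4)** If $\psi$ is almost polynomial, $e$ is bounded and $R\ge\Omega$, then $\|\psi e\|_{(R)}\le\|\psi\|_\infty\|e\|_{(R+\Omega)}+Cn^{-9}[R]$.
- **(F5)** We have $\|e\|_{(R)}\le\|S_Re\|_\infty$. By (F1), the supremum norm on $\mathcal T_{2R}$ is at most twice the maximum over a grid of $CR^d$ points. For bounded $e$ and $R\ge n^2\Omega$, $\|e\|_{(R)}\le C[R]/n$.

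By (F5), it will suffice to control grid points and dyadic $R/\Omega\le2n^2$. Every union bound below thus has polynomially many terms.

**Step 1: the recursion and its noise.** Let $\mathbb P_n$ be the empirical measure. Bernstein's probability inequality and (F5) give $\|\mathbb P_n-f^*\|_{(4\Omega)}\le C\epsilon_n$ with probability at least $1-n^{-A}$. Fix such a sample.

Put $g_0=1$ and $g_t=G_t/n$ for $t\ge1$. Let $f_t=Kg_t$ and $\lambda_t=K(\mathbb P_n/f_t)$, so that $\lambda_t(\theta)=\sum_iq_i(\theta)$. The cold start is step 2 of the sampler applied to $ng_0$. Hence

$$
g_{t+1}=\tau+\lambda_tg_t+\xi_{t+1}\qquad(t\ge0), \tag{8}
$$

where $\xi_{t+1}$ has mean zero given $g_0,\dots,g_t$.

Call time $t$ *regular* if $1/(2B)\le f_t\le2B$ and $\|g_t\|_{(R)}\le2B[R]$ for all $R\ge\Omega$. At such a time, (F2)–(F4) give

$$
\|(\mathbb P_n-f^*)/f_t\|_{(3\Omega)}\le C\epsilon_n,\qquad \|\lambda_t-K(f^*/f_t)\|_\infty\le C\epsilon_n . \tag{9}
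$$

In particular $\lambda_t\le C$.

For $|\psi|\le1/2$, the gamma Laplace functional and independence of the allocations give

$$
\mathbb E\big(e^{G_{t+1}(\psi)}\mid g_t\big)\le\exp\Big\{n\Big\langle\frac{\psi}{1-\psi},\ \tau+\lambda_tg_t\Big\rangle\Big\}.
$$

So the conditional log-moment generating function of $n\langle\psi,\xi_{t+1}\rangle$ is at most $2n\langle\psi^2,\tau+\lambda_tg_t\rangle$. At a regular time, for $\phi\in\mathcal T_{2R}$ with $R\ge\Omega$,

$$
\langle\phi^2,\tau+\lambda_tg_t\rangle\le C[R]\|\phi^2\|_1\le C\Omega^d[R]^2\|\phi\|_1^2 .
$$

Take finitely many deterministic $\phi_u\in\mathcal T_{2R}$ with $\sum_u\|\phi_u\|_1^2\le m^2$. Apply Chernoff's bound with $\psi=\pm\epsilon_n\phi_u/(m\Omega^d[R])$, which satisfies $|\psi|\le C\epsilon_n\le1/2$. The log-moment generating functions sum to at most $C\ell$. Therefore

$$
\Big|\sum_u1(u\text{ regular})\,\langle\phi_u,\xi_{u+1}\rangle\Big|\le Cm\epsilon_n[R], \tag{10}
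$$

except with probability at most any prescribed power of $1/n$. We work on the event that (10) holds for all the test sequences used below.

**Step 2: the first sweeps.** Define

$$
\tilde f=S_Jf^*,\qquad \bar f=\tilde f+\tau,\qquad \bar g=K^{-1}\bar f,\qquad e_t=g_t-\bar g,\qquad r_t=Ke_t=f_t-\bar f .
$$

By (F1), both $\bar f$ and $\bar g$ equal $f^*+o(1)$ uniformly. We show that the times up to $t_0=\lceil s\rceil$ are regular and that

$$
\|e_{t_0}\|_{(R)}\le C\nu^2\tau[R]\qquad(R\ge\Omega). \tag{11}
$$

Let $|\cdot|_r$ be the Hölder–Zygmund norm, with $|\cdot|_0$ the supremum norm. These spaces are algebras, and they are closed under reciprocals of functions bounded away from zero. With $b=s/t_0\le1$, the standard approximation bounds are

$$
|(I-K)\phi|_{r-b}\le C\sigma^b|\phi|_r\quad(r\ge b),\qquad |f^*-\tilde f|_r\le CJ^{r-s}\quad(0\le r\le s).
$$

Also $|\bar g|_s\le C$, because $K^{-1}S_J$ has a kernel of bounded $L^1$ norm.

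Consider the noiseless iteration $\gamma_0=1$, $\gamma_{t+1}=\tau+\gamma_tK(f^*/K\gamma_t)$. Put $\beta_t=\gamma_t-\bar g+\tau$ and $u_t=K\beta_t/K\gamma_t$. Since $\tilde f=K\gamma_t-K\beta_t$,

$$
\gamma_{t+1}-\bar g=(I-K)\beta_t-u_t(I-K)\gamma_t+\gamma_t(I-K)u_t+\gamma_tK\Big(\frac{f^*-\tilde f}{K\gamma_t}\Big).
$$

Using $\sigma\le1/J$, induction gives

$$
|\gamma_t-\bar g|_{s-tb}\le C(J^{-tb}+\tau J^{-b})\qquad(0\le t\le t_0).
$$

The denominators stay bounded below, because $\gamma_0=1$ and $\gamma_t=f^*+o(1)$ for $t\ge1$. In particular $\|\gamma_{t_0}-\bar g\|_\infty\le C\nu^2\tau$.

Next we show by induction that $\|g_t-\gamma_t\|_{(R)}\le C\epsilon_n[R]$ for $t\le t_0$ and $R\ge\Omega$. If this holds at $t$, then $t$ is regular by (F2). By (9), $\|\lambda_t-K(f^*/K\gamma_t)\|_\infty\le C\epsilon_n$. Now

$$
g_{t+1}-\gamma_{t+1}=\lambda_t(g_t-\gamma_t)+\{\lambda_t-K(f^*/K\gamma_t)\}\gamma_t+\xi_{t+1}.
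$$

Bound the first term by (F4), and the last by (10) with the single test function $S_R\delta_x$. The bound at $R=\Omega$ controls the mass of $g_{t+1}$, so (F5) covers large $R$. This completes the induction and proves (11).

**Step 3: linearization.** Call time $t$ *good* if

$$
\|r_t\|_\infty\le\nu\tau,\qquad \|e_t\|_{(R)}\le\nu\sqrt\tau\,[R]\quad(R\ge\Omega).
$$

Good times are regular, and $t_0$ is good by (11) and (F2).

By (F3), choose $p\in\mathcal T_{CJ\ell}$ with $\|p-1/\bar g\|_\infty\le n^{-10}$, and put $v=K^{-1}p$. By (F1) and (7), $\|v-1/\bar f\|_\infty\le C\nu^2$ and $\sigma\|\nabla p\|_\infty\le C\nu$. Define $y_t=\mathbb P_n/f_t-1+\tau v$. Then

$$
\lambda_t=1-\tau p+Ky_t,\qquad y_t=-r_t/\bar f+z_t, \tag{12}
$$

where

$$
z_t=\frac{\mathbb P_n-\tilde f}{f_t}+\tau\Big(v-\frac1{\bar f}\Big)+\frac{(\tau+r_t)r_t}{\bar ff_t}.
$$

At a good time, (7), (9) and (F2) give

$$
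\|z_t\|_{(3\Omega)}\le C\nu^2\tau,\qquad \|Ky_t\|_\infty\le C\nu\tau . \tag{13}
$$

Fix $x\in\mathbb T^d$, and put $a=\tau p(x)$ and $\mathcal E\phi=K(\bar g\phi)-\bar fK\phi$. Equations (8) and (12) yield

$$
\begin{aligned}
\langle\phi,e_{t+1}\rangle={}&\langle(1-a-K^2)\phi,e_t\rangle+\langle\phi,\xi_{t+1}\rangle\\
&+\langle(a-\tau p+Ky_t)\phi,e_t\rangle-\langle\mathcal E\phi,r_t/\bar f\rangle+\langle K(\bar g\phi),z_t\rangle+\tau\langle\phi,1-p\bar g\rangle .
\end{aligned}\tag{14}
$$

To bound $\mathcal E$, use the classical Gaussian product formula, which can be checked on complex exponentials:

$$
K(\bar g\phi)=\sum_{\mathbf m\in\mathbb N_0^d}\frac{\sigma^{2|\mathbf m|}}{\mathbf m!}\,(\partial^{\mathbf m}\bar f)(\partial^{\mathbf m}K\phi).
$$

Since $\sigma^2J\Omega=\nu$, (F1) gives $\|\mathcal E\phi\|_1\le C\nu\|K\phi\|_1$ for $\phi\in\mathcal T_{2\Omega}$. For such $\phi$, the function $K(\bar g\phi)$ lies in $\mathcal T_{3\Omega}$ and has $L^1$ norm at most $C\|K\phi\|_1$. For general $\phi$, replacing it by $S_\Omega\phi$ changes $K\phi$ and $K(\bar g\phi)$ by at most $Cn^{-10}\|\phi\|_1$ uniformly, by (F2).

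Write $\|\phi\|_x=\int(1+|x'-x|/\sigma)|\phi(x')|\,dx'$, with distance measured on the torus. For $\phi\in\mathcal T_{2R}$, the function $(a-\tau p)\phi$ lies in $\mathcal T_{3R}$ and has $L^1$ norm at most $C\nu\tau\|\phi\|_x$. Combine these estimates with (13) and (F4). At a good time, the second line of (14) is at most

$$
C\nu^2\tau\big(\sqrt\tau\,[R]\,\|\phi\|_x+\|K\phi\|_1\big) \tag{15}
$$

in absolute value.

**Step 4: the linear part.** For $i\in\{0,1,2\}$ and $j\ge0$, let $\mu_{ij}$ be the convolution kernel of $K^i(1-a-K^2)^j$. We claim that

$$
m_{ij}:=\int(1+|x'|/\sigma)\,|\mu_{ij}|(dx')\le C(1-a)^j(j+1)^{-i/2}\log^{d+1}(j+2). \tag{16}
$$

Periodization does not increase this norm, so work on $\mathbb R^d$ with $\sigma=1$. Put $h=e^{-|\omega|^2/2}$ and $c=1/(1-a)\in[1,3/2]$. The Fourier transform of $\mu_{ij}$ is $(1-a)^j\{F(h)+1(i=0)\}$, where

$$
F(h)=h^i(1-ch^2)^j-1(i=0).
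$$

For $k\ge1$, $(h\partial_h)^kF$ is a linear combination, with bounded coefficients, of the terms $h^i(jh^2)^l(1-ch^2)^{j-l}$ with $l\le\min(k,j)$ and $i+l\ge1$. Since $|1-ch^2|\le e^{-h^2/2}$ on $[0,1]$,

$$
|(h\partial_h)^kF|\le C\min\{(j+1)^{-i/2},(j+1)h\}\qquad(0\le k\le d+2).
$$

Every $\omega$-derivative of order at most $d+2$ is bounded by $C(1+|\omega|)^{d+2}$ times this minimum. Its integral is therefore at most $C(j+1)^{-i/2}\log^{d+1}(j+2)$. The inverse Fourier transform is bounded by the same quantity times $C(1+|x'|)^{-d-2}$, which proves (16).

Put $w_0=\tau^{-1/2}$ and $w_1=1$. Since $a\ge\tau/C$, summing (16) gives, for $i=0,1$,

$$
\sqrt\tau\sum_jm_{ij}+\sum_jm_{i+1,j}+\Big(\sum_jm_{ij}^2\Big)^{1/2}\le C\ell^{d+2}w_i . \tag{17}
$$

**Step 5: good times persist.** Let $t\le n^A$, and suppose $t_0,\dots,t-1$ are good. For $i\in\{0,1\}$, take

$$
\phi_j=K^i(1-a-K^2)^jS_R\delta_x .
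$$

Then $\|\phi_j\|_x\le Cm_{ij}$ and $\|K\phi_j\|_1\le Cm_{i+1,j}$.

Iterate (14) from time $t$ back to $t_0$. Bound the initial term by (11), the martingale term by (10), and the remaining terms by (15). With (7) and (17), this gives

$$
|K^iS_Re_t(x)|\le C\ell^{d+2}w_i\,\nu^2\tau[R]=(C/\ell)\,w_i\,\nu\tau[R].
$$

By (F5), the bound holds uniformly in $x$ for dyadic $R/\Omega\le2n^2$.

The case $i=1$, $R=\Omega$ bounds the mass of $g_t$, and then (F2) gives $\|r_t\|_\infty\le\nu\tau$. The case $i=0$, together with (F5), gives the second condition for a good time. Hence every time in $[t_0,n^A]$ is good.

**Step 6: conclusions.** At a good time, (12) and (13) give $\lambda_t\le1-\tau/B+o(\tau)$. Also

$$
\sum_iq_i^2\le\lambda_t\max_iq_i\le C\sigma^{-d}/n\le C\epsilon_n^2=o(\tau^2).
$$

Hence $M(G_t)\le1-\tau/(2B)\le1-\rho$. Moreover $\|f_t-f^*\|_\infty\le2\tau$ and $f_{P_t}=f_t/\int f_t$, so $\|f_{P_t}-f^*\|_\infty\le C\tau$. Formula (3) gives $I_0\le Cn\ell$. This proves (i), and Corollary 1 gives (ii).

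For (iii), apply Theorem 2 with $T=n^2$ and $\varphi=1(\|f_P-f^*\|_\infty>C\tau)$. Its event intersects the event in (i), on which the average of $\varphi$ is at most $s/T$. Therefore

$$
\Pi(\varphi)\le s/n^2+C\ell/\sqrt\alpha\le2n^{-1/4}.
$$

∎
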